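\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\begin{document}

\title{\textbf{Uniqueness of minimum phi-divergence estimators under the likelihood ratio order}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The likelihood ratio order between treatments is usually fitted by maximum
likelihood, even when the test-statistic is built from another phi-divergence.
This paper studies when the divergence itself can be used for the fit. For two
treatments, at least three response categories and any allocation of the sample,
it is proven that the minimum power divergence estimator is unique for every
table of positive proportions if and only if $\lambda\geq-1/2$. The Hellinger
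distance is therefore the exact boundary, and below it no choice of the estimator
is continuous. In the same setting, uniqueness for a general $\phi$ with
continuous positive second derivative forces the residual adjustment function to
grow at least like a square root. For $I$ treatments and $J\geq3$ categories the
boundary is located up to an absolute constant: uniqueness for all positive
tables holds if $\lambda\geq-1/(90\min(I,J))$ and fails if
$\lambda<-1/\min(I,J-1)$. The main tool is a stability inequality: the order
restricted maximum likelihood fit increases the Kullback--Leibler divergence
between two positive probability tables by a factor of at most $90\min(I,J)$. An
example with two different estimates is presented.
\end{abstract}

\section{Introduction}

The ulcer trial of Doll and Pygott (1952) compares two groups of $32$ patients on
a scale with four degrees of healing. The counts are $(11,8,8,5)$ in the control
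group and $(6,4,10,12)$ in the treated group. The treatment is better in the
likelihood ratio order if the ratio of the two probabilities increases along the
scale. The observed ratios $6/11$, $4/8$, $10/8$, $12/5$ do not increase, so any
analysis under this order starts by replacing the data with an ordered table close
to them.

Mart\'{\i}n, Mata and Pardo (2014a) analysed these data with two families of
phi-divergence test-statistics. Among their recommendations is the statistic based
on the Hellinger distance, whose good behaviour they relate to robustness.
Whichever divergence is chosen, however, the ordered table in their statistics is
the maximum likelihood estimator (MLE). The known robustness of the Hellinger
distance belongs to the estimator which \emph{minimizes} it (Beran (1977), Lindsay
(1994)). This leads to the following question.

\begin{quote}
For which divergences does every positive table have a unique nearest table in the
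likelihood ratio order?
\end{quote}

The ordered tables do not form a convex set. They do in loglinear coordinates, and
in these coordinates the power divergence of index $\lambda$ is convex when
$\lambda\geq0$. Neither observation covers $\lambda<0$, which is the range where
outlying cells are downweighted. The usual asymptotic theory (see Pardo (2006))
does not settle the question either, since it concerns data near a fixed point of
the model.

For two treatments, Dykstra et al. (1995) reduced the computation of the MLE to an
isotonic regression. Likelihood methods for several treatments are developed in
Dardanoni and Forcina (1998), Mart\'{\i}n, Mata and Pardo (2014b) and M\"{o}sching
and D\"{u}mbgen (2024). The closest result known to us for other divergences
concerns the independence model with both margins free. Lapidoth and Pfister
(2019) showed that the nearest product distribution in R\'{e}nyi divergence of
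order $\alpha=\lambda+1$ is unique for $\alpha>1/2$, and need not be unique for
smaller orders. In our problem the row totals are fixed, so independence is a
convex model and causes no difficulty. The difficulty comes from the inequalities,
whose active set depends on the data.

We consider tables with positive entries and at least three categories. For two
treatments we prove that the answer within the power divergence family is exactly
$\lambda\geq-1/2$. For general smooth $\phi$ we give a sufficient condition and a
necessary condition, both with the exponent $1/2$. The analogy with independence,
where the boundary does not depend on the size of the table, ends with two
treatments. The Hellinger distance already fails for three treatments and four
categories, and for $I\times J$ tables the boundary is of order $-1/\min(I,J)$.

The paper is organized as follows. Section \ref{sec:ll} describes the model and
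its MLE, and Section \ref{sec:md} the minimum phi-divergence estimators. The main
results are in Section \ref{sec:main}, and Section \ref{sec:ex} contains a
numerical example. The longer parts of the proofs are collected in the Appendix.

\section{Loglinear modeling\label{sec:ll}}

There are $I\geq2$ independent multinomial samples with $J\geq3$ ordered
categories. The sample fractions $\nu_i=n_i/n>0$ are fixed and arbitrary. A
\emph{table} is a real $I\times J$ matrix. Products, quotients, functions and
inequalities of matrices are understood entry by entry, and $\sum$ without indices
is the sum of all entries. A nonnegative table $q$ is \emph{ordered} if
\[
q_{ij}q_{i'j'}\geq q_{ij'}q_{i'j}\qquad\text{for all }i<i',\ j<j'.
\]
This is the likelihood ratio order of its rows, and it is preserved when the rows
are multiplied by positive numbers. We denote by $\mathcal{P}$ the set of positive
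tables with row sums $\nu_1,\dots,\nu_I$, and by $\mathcal{L}$ the compact set of
ordered tables with these row sums.

For a table $v$ and an $(I-1)\times(J-1)$ matrix $\gamma$, extended by zeros, let
\begin{align*}
(Dv)_{ij}&=v_{ij}-v_{i,j+1}-v_{i+1,j}+v_{i+1,j+1}\qquad(i<I,\ j<J),\\
(D^T\gamma)_{ij}&=\gamma_{ij}-\gamma_{i,j-1}-\gamma_{i-1,j}+\gamma_{i-1,j-1}.
\end{align*}
Then $\sum v\,D^T\gamma=\sum\gamma\,Dv$. The table $D^T\gamma$ has zero row and
column sums, and $\gamma$ is recovered from it by cumulative summation. The
entries of $D\log q$ are the logarithms of the local odds ratios, so a positive
table is ordered if and only if $D\log q\geq0$.

For any positive table $y$, let $\widetilde{y}$ be the positive ordered table
$\mu$ which maximizes $\sum(y\log\mu-\mu)$. As a function of $\log\mu$ this
criterion is strictly concave and tends to $-\infty$ at infinity, and the
restrictions are linear. Hence $\widetilde{y}$ exists, is unique and is continuous
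in $y$. It is the only positive ordered table for which there is a matrix $\gamma$
with
\begin{equation}
\widetilde{y}-y=D^T\gamma,\qquad\gamma\geq0,\qquad\gamma\,D\log\widetilde{y}=0.
\label{mle}
\end{equation}
In particular $\widetilde{y}$ and $y$ have the same margins. When $y$ is the table
of relative frequencies, $\widetilde{y}$ is the order restricted MLE.

\section{Minimum phi-divergence estimators\label{sec:md}}

Throughout, $\phi$ is twice continuously differentiable on $(0,\infty)$, with
$\phi''>0$ and $\phi(1)=\phi'(1)=0$. We write $\phi(0)$ for its limit at zero. For
$p\in\mathcal{P}$ and $q\in\mathcal{L}$ let
\[
d_\phi(p,q)=\sum q\,\phi(p/q),\qquad\text{where }0\,\phi(x/0)=x\lim_{u\to\infty}\phi(u)/u.
\]
This function is jointly continuous, with values in $[0,\infty]$. A \emph{minimum
$\phi$-divergence estimate} for $p$ is a minimizer of $d_\phi(p,\cdot)$ on
$\mathcal{L}$. We say that the estimator is \emph{unique} if every
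$p\in\mathcal{P}$ has exactly one estimate. We say that it has a \emph{continuous
version} if an estimate can be chosen for each $p$ so as to give a continuous map
on $\mathcal{P}$. By compactness, a unique estimator is continuous.

The influence of a cell is described by the residual adjustment function of
Lindsay (1994), which we write in terms of the ratio $u=p/q$:
\[
A(u)=u\phi'(u)-\phi(u).
\]
We have $A(1)=0$ and $A'(u)=u\phi''(u)>0$. The derivative of $q\phi(p/q)$ with
respect to $q$ is $-A(p/q)$. If $\phi(0)<\infty$, then $A(0+)=-\phi(0)$. For the
power divergences of Cressie and Read (1984),
\[
\phi_\lambda(u)=\frac{u^{\lambda+1}-u-\lambda(u-1)}{\lambda(\lambda+1)},\qquad
A(u)=\frac{u^{\lambda+1}-1}{\lambda+1},
\]
with the limiting expressions at $\lambda=0$ and $\lambda=-1$. The value
$\lambda=0$ gives $d_{Kull}(p,q)=\sum p\log(p/q)$ and the MLE, and $\lambda=-1/2$
gives the minimum Hellinger distance estimator.

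A positive $q\in\mathcal{L}$ is called \emph{stationary} for $p$ if there are
numbers $a_i$ and a matrix $\gamma$ such that
\begin{equation}
q_{ij}A(p_{ij}/q_{ij})=a_iq_{ij}-(D^T\gamma)_{ij},\qquad\gamma\geq0,\qquad
\gamma\,D\log q=0.
\label{kkt}
\end{equation}
Summing over $j$ gives $a_i$, and then $\gamma$, as continuous functions of
$(p,q)$. These are the Karush--Kuhn--Tucker conditions in the parametrization
$q_{ij}=\nu_ie^{\eta_{ij}}/\sum_le^{\eta_{il}}$, $D\eta\geq0$. As the restrictions
are linear, every positive estimate is stationary.

\section{Main results\label{sec:main}}

Let $m=\min(I,J)$. We begin with a property of the MLE. When $y$ is itself
ordered, the outer inequality below holds with constant $1$, by the usual
Pythagorean inequality. In the theorem neither table has to be ordered.

\begin{theorem}
\label{th:stab}For all positive tables $y$ and $z$ with total one,
\begin{equation}
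d_{Kull}(\widetilde{z},\widetilde{y})\leq\sum z\log(\widetilde{z}/\widetilde{y})
\leq89\,m\,d_{Kull}(z,y).
\label{stab}
\end{equation}
\end{theorem}

\begin{proof}
Let $\gamma$ be the multiplier in (\ref{mle}) for $z$. The first expression minus
the second equals
$\sum\gamma\,D\log(\widetilde{z}/\widetilde{y})=-\sum\gamma\,D\log\widetilde{y}\leq0$.
The second inequality is proven in Appendix \ref{app:stab}.
\end{proof}

From now on, let
\[
\beta=\frac12\quad\text{if }I=2,\qquad\qquad\beta=\frac{1}{90m}\quad\text{if }I\geq3.
\]
The next lemma turns the first order conditions into a global inequality. For
$I=2$ it uses the parametrization of Dykstra et al. (1995) by column totals and
proportions within columns. For $I\geq3$ it uses the standard duality between
entropy inequalities and inequalities of H\"{o}lder type; see Carlen and
Cordero-Erausquin (2009).

\begin{lemma}
\label{lem:hol}Let $y$ be a positive table and let $\mu\neq\widetilde{y}$ be a
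positive ordered table with the same total. Then
$\sum y\,(\mu/\widetilde{y})^\beta<\sum y$.
\end{lemma}

\begin{proof}
By homogeneity we may take the total to be one. Denote the left side by $Z$.

Let $I=2$. Write $\widetilde{y}_{ij}=c_js_{ij}$ and $\mu_{ij}=c'_js'_{ij}$, where
$c_j$ and $c'_j$ are the column sums. Then
\[
\sqrt{\mu_{ij}/\widetilde{y}_{ij}}\leq\tfrac12\left(c'_j/c_j+s'_{ij}/s_{ij}\right).
\]
Equality in every cell would give $s'_{ij}=s_{ij}c'_j/c_j$. Summing over $i$ would
then give $c'=c$, and so $\mu=\widetilde{y}$. Hence the inequality is strict in
some cell. Now $\sum_{i,j}y_{ij}c'_j/c_j=1$, and (\ref{mle}) gives
$\sum y\,s'/s=1-\sum\gamma\,D(s'/s)$. If $\gamma_{1j}>0$, then columns $j$ and
$j+1$ of $s$ coincide, and
\[
\left(D(s'/s)\right)_{1j}=(s'_{1j}-s'_{1,j+1})\left(1/s_{1j}+1/s_{2j}\right)\geq0
\]
because $\mu$ is ordered. Therefore $Z<1$.

Let $I\geq3$. The table $z=y(\mu/\widetilde{y})^\beta/Z$ has total one and differs
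from $y$. Since $\sum z\log\mu\leq\sum z\log\widetilde{z}$, Theorem \ref{th:stab}
gives
\[
\log Z=\beta\sum z\log(\mu/\widetilde{y})-d_{Kull}(z,y)
\leq(89m\beta-1)\,d_{Kull}(z,y)<0.
\]
\end{proof}

\begin{theorem}
\label{th:suf}Suppose that $\phi(0)<\infty$ and that
\begin{equation}
\frac{A(u)+\phi(0)}{u^{1-\beta}}\quad\text{is nondecreasing on }(0,\infty).
\label{suf}
\end{equation}
Then the minimum $\phi$-divergence estimator is unique. For every
$p\in\mathcal{P}$ the estimate is positive and is the only stationary table.
\end{theorem}

\begin{proof}
The function $B=A+\phi(0)$ is positive, and it is unbounded by (\ref{suf}). By the
lemma in Appendix \ref{app:pos}, all the estimates are positive, and hence
stationary. It is thus enough to show that $d_\phi(p,q')>d_\phi(p,q)$ whenever $q$
is stationary and $q'\neq q$ is a positive table of $\mathcal{L}$.

Put $y=qB(p/q)$ and $b_i=a_i+\phi(0)$. By (\ref{kkt}),
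$b_iq_{ij}-y_{ij}=(D^T\gamma)_{ij}$, and summing over $j$ shows that $b_i>0$.
Comparison with (\ref{mle}) gives $\widetilde{y}_{ij}=b_iq_{ij}$. The table
$\mu_{ij}=b_iq'_{ij}$ is ordered and has the same row sums as $\widetilde{y}$. Lemma
\ref{lem:hol} therefore gives $\sum y\,(q'/q)^\beta<\sum y$.

For a single cell, the function $x\mapsto x\phi(p_{ij}/x)-\phi(0)x$ has derivative
\[
-\beta^{-1}p_{ij}^{1-\beta}\,\frac{B(u)}{u^{1-\beta}},\qquad u=p_{ij}/x,
\]
with respect to $x^\beta$. By (\ref{suf}) it is a convex function of $x^\beta$.
Adding the tangent inequalities at $x=q_{ij}$ and using $\sum q'=\sum q$, we obtain
\[
d_\phi(p,q')-d_\phi(p,q)\geq\beta^{-1}\sum y\left(1-(q'/q)^\beta\right)>0.
\]
\end{proof}

For the converse we only need a continuous version, which is a weaker assumption
than uniqueness.

\begin{theorem}
\label{th:nec}Suppose that, for the given $I$, $J$ and $\nu_1,\dots,\nu_I$, the
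minimum $\phi$-divergence estimator has a continuous version.
\begin{enumerate}
\item[(a)] If $I=2$, then $A(u)/\sqrt{u}$ is nondecreasing on $(1,\infty)$.
\item[(b)] If $\phi=\phi_\lambda$, then $\lambda\geq-1/\min(I,J-1)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $h(u)=uA'(u)$ and $2\leq r\leq\min(I,J-1)$. Consider $r\times r$ matrices $w$,
$u$, $v$ and an $(r-1)\times(r-1)$ matrix $\gamma$ such that $u>0$,
$w_{ij}=x_ix'_j$ with all $x_i,x'_j>0$, and
\begin{equation}
wA(u)=-D^T\gamma,\qquad\gamma\geq0,\qquad Dv\geq0,\qquad\gamma\,Dv=0.
\label{block}
\end{equation}
It is proven in Appendix \ref{app:nec} that
\begin{equation}
\sum w\left(h(u)-A(u)\right)v^2\geq0,
\label{test}
\end{equation}
provided that $I=2$ or that $x_{i+1}/x_i<\nu_{i+1}/\nu_i$ for all $i<r$. We apply
this to two configurations, both with $x_{i+1}/x_i=\varepsilon$.

\emph{First configuration.} Let $r=2$, $u_+>1$, $\gamma_{11}=A(u_+)$ and
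\[
w=\begin{pmatrix}1/\varepsilon&1\\1&\varepsilon\end{pmatrix},\qquad
v=\begin{pmatrix}0&1\\-1&0\end{pmatrix}.
\]
If $-\max(\varepsilon,1/\varepsilon)A(u_+)>A(0+)$, then (\ref{block}) has a
solution $u$, with $u_{12}=u_{21}=u_+$. Inequality (\ref{test}) becomes
\begin{equation}
h(u_+)\geq A(u_+).
\label{first}
\end{equation}

\emph{Second configuration.} Let $0<u_-<1$ and $t=-A(u_-)>0$. Take
\[
w_{ij}=\varepsilon^{i-j+1},\qquad v_{ij}=-\max(i-j+1,0),\qquad
\gamma_{ij}=\begin{cases}\varepsilon t,&j\leq i,\\0,&j>i.\end{cases}
\]
Here $(Dv)_{ij}$ equals $1$ for $j=i+1$ and $0$ otherwise. The matrix $D^T\gamma$
equals $\varepsilon t$ on the diagonal, $-\varepsilon t$ in the cells $(i,i+1)$ and
$(r,1)$, and zero elsewhere. Thus (\ref{block}) holds with
\[
u_{ii}=u_-,\qquad A(u_{i,i+1})=\varepsilon t,\qquad u_{r1}=u_+,\qquad
A(u_+)=t\varepsilon^{1-r},
\]
and $u=1$ in the other cells, as long as these values lie in the range of $A$. The
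diagonal contributes $r\varepsilon(h(u_-)+t)$ to (\ref{test}), and the cell $(r,1)$
contributes $r^2\varepsilon t\,(h(u_+)/A(u_+)-1)$. The other cells below the
diagonal contribute $O(\varepsilon^2)$. Dividing by $r\varepsilon t$, we get for
fixed $u_-$
\begin{equation}
\frac{h(u_-)}{t}+r\,\frac{h(u_+)}{A(u_+)}\geq r-1-O(\varepsilon),
\label{second}
\end{equation}
with no remainder when $r=2$.

To prove (a), fix $u_+>1$. If $A(u_+)<-A(0+)$, then (\ref{first}) holds, by taking
$\varepsilon=1$. Otherwise $\int_0^1h(u)u^{-1}du=-A(0+)$ is finite, so there is a
sequence $u_-\to0$ with $h(u_-)\to0$. Apply (\ref{second}) along it, with $r=2$ and
$\varepsilon=t/A(u_+)<1$. This is allowed because $0<\varepsilon t<A(u_+)$. In both
cases $h(u_+)\geq A(u_+)/2$, which is (a).

To prove (b), suppose first that $\lambda\leq-1$. Then $A(0+)=-\infty$, so
(\ref{first}) is available with small $\varepsilon$ for every $u_+>1$. But it is
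false for large $u_+$. Suppose next that $-1<\lambda<0$, and let $r=\min(I,J-1)$.
Letting $\varepsilon\to0$ and then $u_-\to0$ in (\ref{second}), we find
$r(\lambda+1)\geq r-1$.
\end{proof}

For $\phi_\lambda$ with $\lambda>-1$ we have
$A(u)+\phi(0)=u^{\lambda+1}/(\lambda+1)$, so (\ref{suf}) says that
$\lambda\geq-\beta$. This gives the answer announced in the Introduction.

\begin{corollary}
\label{cor}Let $J\geq3$, and let the sample fractions be arbitrary.
\begin{enumerate}
\item[(a)] For two treatments, the minimum power divergence estimator is unique if
$\lambda\geq-1/2$, and has no continuous version if $\lambda<-1/2$.
\item[(b)] For $I$ treatments, it is unique if $\lambda\geq-1/(90\min(I,J))$, and
has no continuous version if $\lambda<-1/\min(I,J-1)$.
\end{enumerate}
Whenever there is no continuous version, some $p\in\mathcal{P}$ has at least two
estimates.
\end{corollary}

Theorem \ref{th:nec}(a) shows that, for two treatments, leaving the power
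divergence family does not allow a slower growth of $A$. It forces
$A(u)\geq A(2)\sqrt{u/2}$ for $u\geq2$. This excludes the negative exponential
disparity, for which $A(u)=2-(u+1)e^{1-u}$, and the Jensen--Shannon divergence, for
which $A(u)=\log((u+1)/2)$.

The order $m$ of the constant in the second inequality of (\ref{stab}) cannot be
improved. If that inequality held with a constant $\kappa$ in place of $89m$, the
proofs of Lemma \ref{lem:hol} and Theorem \ref{th:suf} would apply to every
$0<\beta<\min(1,1/\kappa)$. Theorem \ref{th:nec}(b) then gives
$\kappa\geq\min(I,J-1)$.

\section{Numerical example\label{sec:ex}}

The ulcer table has no empty cells. By Theorem \ref{th:suf}, for each
$\lambda\geq-1/2$ it has exactly one stationary table, and this is the estimate. A
local optimization routine which converges to a solution of (\ref{kkt}) has
therefore found the global minimum.

The tables with two estimates in Corollary \ref{cor} come from a topological
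argument, and their entries are not claimed to be rational. Table \ref{tab} shows
that the phenomenon also occurs with actual counts.

\begin{table}[htbp]
\centering
\begin{tabular}{lcccc}\hline
& Category 1 & Category 2 & Category 3 & Category 4\\\hline
Treatment 1 & 98 & 1 & 100 & 1\\
Treatment 2 & 1 & 100 & 1 & 98\\\hline
\end{tabular}
\caption{Counts with at least two estimates for $\lambda=-1$.\label{tab}}
\end{table}

Let $N$ be this table, $p=N/400$ and $M=400q$. For $\lambda=-1$ the criterion is
$400\,d_{\phi_{-1}}(p,q)=\sum M\log(M/N)$. Reversing both the rows and the columns
leaves $N$ and $\mathcal{L}$ unchanged. A fit $M$ which is invariant under this
reversal has first row $(M_1,M_2,M_3,M_4)$ and second row $(M_4,M_3,M_2,M_1)$, and
the order requires $M_2\geq M_3$. With $N'=(98,10,10,1)$, its criterion is
\[
2\sum_{j=1}^4M_j\log\frac{M_j}{N'_j}+2(M_2-M_3)\log10\geq400\log\frac{200}{119}>207,
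\]
by the log-sum inequality. On the other hand, the ordered table with rows
$(200,0,0,0)$ and $(1,100,1,98)$ has criterion $200\log(200/98)<143$. Hence no
estimate is invariant, and the reversal of any estimate is a different one. Both
are positive, by Appendix \ref{app:pos}. For $\lambda\geq-1/2$ the same counts have
a single estimate.

\section{Concluding remark}

When two treatments are compared on three or more categories and no cell is empty,
the MLE can be replaced by the minimum Hellinger distance estimator without losing
uniqueness or continuity. No power divergence which downweights outlying cells more
strongly has this property. For larger tables the range of negative indices with
this guarantee shrinks like $1/\min(I,J)$, and the indices which are safe for
tables of every size are exactly $\lambda\geq0$. For $I\geq3$ we have determined
the boundary only up to a constant factor, and the constant $90$ has not been
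optimized. Tables with empty cells are not covered by our results.

\appendix

\section{Appendix}

\subsection{Lemma\label{app:pos}}

If $A(u)\to\infty$ as $u\to\infty$, then every estimate for a table
$p\in\mathcal{P}$ is positive.\medskip

\begin{proof}
Let $q\in\mathcal{L}$ have a zero cell. We show that it is not a minimizer, and we
may suppose that $d_\phi(p,q)<\infty$. For $0<t<1$, multiply $q$ on the left and on
the right by the square matrices with entries $t^{|k-l|}$. These matrices have
nonnegative minors of order two, so the product is ordered by the Cauchy--Binet
formula. Rescaling its rows by factors $1+O(t)$ gives a table $q_t\in\mathcal{L}$
with $q_t=q+O(t)$.

The terms of $d_\phi$ at the positive cells of $q$ change by $O(t)$. The derivative
$-A(p_{ij}/x)$ of a term tends to $-\infty$ as $x\to0$, so the terms at the zero
cells decrease for small $t$. Some zero cell is horizontally or vertically adjacent
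to a positive one, and there $q_t\geq ct$ with $c>0$. The decrease of this term,
divided by $t$, tends to infinity. Hence $d_\phi(p,q_t)<d_\phi(p,q)$ for small $t$.
\end{proof}

\subsection{Proposition\label{app:var}}

Let $y$ be a positive table, with multiplier $\gamma$ in (\ref{mle}). Every table
$v$ with $\gamma\,Dv=0$ satisfies
\begin{equation}
\sum y\,v^2\leq89\,m\sum\widetilde{y}\,v^2.
\label{var}
\end{equation}

\begin{proof}
The statement is unchanged by transposition, so we prove it with $I$ in place of
$m$. Each column will be bounded up to an error term, and the errors will cancel in
the sum over columns. Step 2 is the usual proof of an embedding of the type of
Carleson (1962) through the maximal function. The function $U$ in Step 3 is the
extension of a set function by level sets, as in Lov\'{a}sz (1983).

\emph{Step 1: a square function for one column.} Let $\mu_1,\dots,\mu_I>0$ and
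$v_1,\dots,v_I$ be given. For an interval of integers $[k,l]$, write $\mu[k,l]$ for
its total weight and $\bar v[k,l]$ for the weighted mean of $v$ on it. Put
$\bar v=\bar v[1,I]$. A \emph{tree} $T$ is the family of intervals obtained from
$[1,I]$ by repeatedly splitting an interval $[k,l]$ into two parts $[k,s]$ and
$[s+1,l]$, until only single points remain.

For a point $i$, follow the splits from $[1,I]$ down to $\{i\}$. At each split,
discard the part not containing $i$ one point at a time, beginning with its outer
end. There are $I-1$ deletions, and each of them changes the mean of the remaining
interval. Let $\psi_T(i)$ be the sum of the squares of these changes. The changes
add up to $v_i-\bar v$, so the Cauchy--Schwarz inequality gives
\begin{equation}
v_i^2\leq I\left(\bar v^2+\psi_T(i)\right).
\label{low}
\end{equation}
If $[k,l]\in T$, the deletions for $i=k$ and for $i=l$ are the same until $[k,l]$
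is reached. After that they are all from the right for $k$, and all from the left
for $l$. Therefore $\psi_T(l)-\psi_T(k)=C(k,l)$, where
\[
C(k,l)=\sum_{a=k}^{l-1}\left\{\left(\bar v[a,l]-\bar v[a+1,l]\right)^2
-\left(\bar v[k,a+1]-\bar v[k,a]\right)^2\right\}.
\]
The number $C(k,l)$ does not depend on $T$. It depends only on the ratios of the
weights and on the differences of the values inside $[k,l]$.

\emph{Step 2: the mean of the square function.} We show that
\begin{equation}
\sum_i\mu_i\left(\bar v^2+\psi_T(i)\right)\leq89\sum_i\mu_iv_i^2.
\label{up}
\end{equation}
Put $f=v-\bar v$ and $\|f\|^2=\sum_i\mu_if_i^2$. A deletion from the left is
specified by a split $\sigma=(k,s,l)$ and a point $a\in[k,s]$. It is made for every
$i\in[s+1,l]$, so its contribution to $\sum_i\mu_i\psi_T(i)$ is
\[
\omega_{a\sigma}\left(f_a-\bar f[a+1,l]\right)^2,\qquad
\omega_{a\sigma}=\frac{\mu[s+1,l]\,\mu_a^2}{\mu[a,l]^2}.
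\]
For fixed $a$, the parts $[s+1,l]$ which occur are disjoint and lie to the right of
$a$. Consequently
\begin{equation}
\sum_\sigma\omega_{a\sigma}\leq\mu_a^2\sum_\sigma
\left(\frac{1}{\mu[a,s]}-\frac{1}{\mu[a,l]}\right)\leq\mu_a,\qquad
\sum_{\sigma:\,l\leq e}\omega_{a\sigma}\leq\mu[a+1,e].
\label{omega}
\end{equation}
The first bound gives $\sum_{a,\sigma}\omega_{a\sigma}f_a^2\leq\|f\|^2$. If
$[a+1,l]\subset[b,e]$, then either $a\in[b,e]$ or $a=b-1$. By the two bounds in
(\ref{omega}), the pairs $(a,\sigma)$ with $[a+1,l]\subset[b,e]$ have total
$\omega$-weight at most $2\mu[b,e]$.

Let $f^\ast_i$ be the largest weighted mean of $|f|$ over the intervals containing
$i$, and let $E_t=\{i:f^\ast_i>t\}$. An interval with $|\bar f[a+1,l]|>t$ lies in
one of the maximal intervals of $E_t$. Hence
\[
\sum_{a,\sigma}\omega_{a\sigma}\bar f[a+1,l]^2\leq\int_0^\infty2t\cdot2\mu(E_t)\,dt
=2\|f^\ast\|^2.
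\]
The set $E_t$ is the union of the intervals on which $|f|$ has mean greater than
$t$. A minimal subfamily with the same union covers each point at most twice, so
$t\mu(E_t)\leq2\sum_{i\in E_t}\mu_i|f_i|$. Integration gives
$\|f^\ast\|^2\leq4\sum_i\mu_i|f_i|f^\ast_i$, and thus $\|f^\ast\|\leq4\|f\|$.

By Minkowski's inequality, the deletions from the left contribute at most
$(1+\sqrt{32})^2\|f\|^2$. The same holds for those from the right. Since
$2(1+\sqrt{32})^2<89$ and $\sum_i\mu_iv_i^2=\mu[1,I]\bar v^2+\|f\|^2$, we obtain
(\ref{up}).

\emph{Step 3: a potential.} For $g\in[0,\infty)^{I-1}$, with $g_0=g_I=0$, define
\[
U(g)=\int_0^\infty\sum_{[k,l]\in\mathcal{M}_t(g)}C(k,l)\,dt.
\]
Here $\mathcal{M}_t(g)$ consists of the maximal intervals $[k,l]$, $k<l$, with
$g_k,\dots,g_{l-1}>t$. Say that a tree \emph{fits} $g$ if each of its splits
$(k,s,l)$ satisfies $g_s=\min(g_k,\dots,g_{l-1})$. Every $g$ is fitted by some
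tree, and the vectors fitted by a given tree form a closed convex set.

Suppose that $T$ fits $g$. Descending from $[1,I]$, we split only at places with
$g_s\leq t$ until the members of $\mathcal{M}_t(g)$ are reached. Thus
$\mathcal{M}_t(g)\subset T$. Substituting $C(k,l)=\psi_T(l)-\psi_T(k)$ and
integrating, we get
\[
U(g)=\sum_i(g_{i-1}-g_i)\psi_T(i).
\]
The segment between two nonnegative vectors $g$ and $g'$ is a finite union of
closed pieces, each of them fitted by one tree. Therefore
\begin{equation}
U(g')-U(g)=\sum_i\left\{(g'_{i-1}-g'_i)-(g_{i-1}-g_i)\right\}\psi(i),
\label{mvt}
\end{equation}
where $\psi$ is a convex combination of the functions $\psi_T$. In particular
$\psi$ satisfies (\ref{low}) and (\ref{up}).

\emph{Step 4: summation over the columns.} Let $U_j$ and $\bar v_j$ be built from
the $j$-th columns of $\widetilde{y}$ and $v$. Let $\gamma_j$ be the $j$-th column
of $\gamma$, with $\gamma_0=\gamma_J=0$. For $g=\gamma_{j-1}$ and $g'=\gamma_j$, the
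expression in braces in (\ref{mvt}) is $y_{ij}-\widetilde{y}_{ij}$, by (\ref{mle}).
These differences add up to zero over $i$. So (\ref{low}), (\ref{up}) and
(\ref{mvt}) give
\[
\sum_iy_{ij}v_{ij}^2\leq I\sum_iy_{ij}\left(\bar v_j^2+\psi(i)\right)
\leq89I\sum_i\widetilde{y}_{ij}v_{ij}^2+I\left\{U_j(\gamma_j)-U_j(\gamma_{j-1})\right\}.
\]
Let $j<J$ and $[k,l]\in\mathcal{M}_t(\gamma_j)$. Then $D\log\widetilde{y}$ and $Dv$
vanish at $(a,j)$ for $k\leq a<l$. On the rows $k,\dots,l$, columns $j$ and $j+1$
of $\widetilde{y}$ are therefore proportional, and those of $v$ differ by a
constant. The two columns give the same value of $C(k,l)$, and so
$U_j(\gamma_j)=U_{j+1}(\gamma_j)$. The terms in braces cancel in the sum over $j$,
and (\ref{var}) follows.
\end{proof}

\subsection{Proof of Theorem \ref{th:stab}\label{app:stab}}

Put $\kappa=89m$, $e=z-y$ and $y_t=y+te$ for $0\leq t\leq1$. The function
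$G(t)=\sum y_t\log\widetilde{y}_t$ is the maximum of the affine functions
$\sum y_t\log\mu$ over the positive ordered tables $\mu$ with total one. It has the
continuous subgradient $\sum e\log\widetilde{y}_t$, which is therefore $G'(t)$. We
claim that, for $t<1$,
\begin{equation}
\limsup_{t'\downarrow t}\frac{G'(t')-G'(t)}{t'-t}\leq\kappa\sum e^2/y_t.
\label{dini}
\end{equation}

Choose $t_n\downarrow t$ along which the upper limit is attained, and such that the
multipliers $\gamma(t_n)$ of $y_{t_n}$ all have the same support $S$. Let $V$ be
the space of tables $v$ with $Dv=0$ on $S$. By (\ref{mle}),
$\log\widetilde{y}_{t_n}\in V$, and $\widetilde{y}_{t_n}-y_{t_n}$ is orthogonal to
$V$. By continuity both statements hold also at $t$, and $\gamma(t)$ vanishes
outside $S$. Thus
\[
v_n=\frac{\log\widetilde{y}_{t_n}-\log\widetilde{y}_t}{t_n-t}
\]
belongs to $V$ and satisfies $\gamma(t)Dv_n=0$. The orthogonality, the convergence
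$\widetilde{y}_{t_n}\to\widetilde{y}_t$ and (\ref{var}) give
\[
\sum e\,v_n=\sum\frac{\widetilde{y}_{t_n}-\widetilde{y}_t}{t_n-t}\,v_n
=(1+o(1))\sum\widetilde{y}_tv_n^2\geq\frac{1+o(1)}{\kappa}\sum y_tv_n^2.
\]
Combining this with $(\sum ev_n)^2\leq(\sum e^2/y_t)(\sum y_tv_n^2)$, we get
$\sum ev_n\leq(1+o(1))\kappa\sum e^2/y_t$. The left side is the difference quotient
in (\ref{dini}), so the claim is proven.

Both $G'$ and the right side of (\ref{dini}) are continuous in $t$, so (\ref{dini})
can be integrated. Doing so twice, we conclude that
\[
\sum z\log(\widetilde{z}/\widetilde{y})=G(1)-G(0)-G'(0)
\leq\kappa\int_0^1(1-t)\sum\frac{e^2}{y_t}\,dt=\kappa\,d_{Kull}(z,y).
\]

\subsection{Lemma\label{app:sun}}

Suppose that the estimator has a continuous version $Q$. If $q$ is stationary for
$p\in\mathcal{P}$, then $q=Q(p)$.\medskip

\begin{proof}
The argument is modelled on the classical fact that a continuous metric projection
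in finite dimension is constant along normal rays; see Vlasov (1973).

First, a positive $q\in\mathcal{L}$ and a multiplier $\gamma$ correspond to at most
one $p\in\mathcal{P}$ in (\ref{kkt}). Indeed, with $\zeta=-(D^T\gamma)/q$ we have
$p_{ij}=q_{ij}A^{-1}(a_i+\zeta_{ij})$, and the sum of the $i$-th row is strictly
increasing in $a_i$.

Now let $q$ be stationary for $p$, with multipliers $a_i$ and $\gamma$. For
$0\leq t\leq1$, consider the equation
\[
\sum_jq_{ij}A^{-1}(a+t\zeta_{ij})=\nu_i.
\]
Its left side is defined and at most $\nu_i$ at $a=a_i+(1-t)\min_j\zeta_{ij}$. It
is defined and at least $\nu_i$ at $a=a_i+(1-t)\max_j\zeta_{ij}$. So there is a
unique root, and it is continuous in $t$. This gives a continuous path
$p_t\in\mathcal{P}$ from $p_0=q$ to $p_1=p$, such that $q$ is stationary for $p_t$
with multiplier $t\gamma$. The set $\{t:Q(p_t)=q\}$ is closed and contains $0$. It
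remains to show that it is open in $[0,1]$.

Let $Q(p_{t_0})=q$. For $p'$ near $p_{t_0}$, the table $q'=Q(p')$ is positive, and
so it is stationary with a multiplier $\gamma'$. The map
\[
p'\longmapsto\left(\left(\log(q'_{1j}/q'_{1J})\right)_{j<J},\ D\log q'-\gamma'\right)
\in\mathbb{R}^{I(J-1)}
\]
is continuous. The positive and negative parts of its second component are
$D\log q'$ and $\gamma'$. Together with the first component and the row sums, they
determine $(q',\gamma')$, and hence $p'$. The map is thus injective. As
$\mathcal{P}$ has dimension $I(J-1)$, the image is open, by Brouwer's theorem on
invariance of domain. For $t$ near $t_0$ the image therefore contains the point
which corresponds to $(q,t\gamma)$. Its preimage can only be $p_t$, and so
$Q(p_t)=q$.
\end{proof}

\subsection{Proof of inequality (\ref{test})\label{app:nec}}

Assume first that $x_{i+1}/x_i<\nu_{i+1}/\nu_i$ for $i<r$, and suppose that the sum
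in (\ref{test}) is negative. Extend $w$, $u$ and $v$ to size $I\times(J-1)$ by
taking $u=1$ and $v_{ij}=v_{\min(i,r),\min(j,r)}$ in the new cells, and extend
$\gamma$ by zeros. Choose the new factors $x_i$ and $x'_j$ so small that the sum
remains negative and that $x_{i+1}/x_i<\nu_{i+1}/\nu_i$ for all $i<I$. Conditions
(\ref{block}) still hold.

Add a last column with $u_{iJ}=1$ and $v_{iJ}=0$, again extending $\gamma$ by
zeros. For small $\delta>0$ let
\[
q_{ij}=\delta w_{ij}\quad(j<J),\qquad q_{iJ}=\nu_i-\delta\sum_{j<J}w_{ij}.
\]
The matrix $D\log q$ is positive in its last column and zero elsewhere, so
$q\in\mathcal{L}$. By the implicit function theorem there are numbers
$a_i=O(\delta)$ for which the table
\[
p_{ij}=q_{ij}A^{-1}\left(A(u_{ij})+a_i\right)
\]
belongs to $\mathcal{P}$. By (\ref{block}), $q$ is stationary for $p$ with
multipliers $a_i$ and $\delta\gamma$. By Appendix \ref{app:sun}, it is a minimizer.

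Let $q_\tau$ be obtained from $qe^{\tau v}$ by rescaling the rows to have sums
$\nu_i$. Then $q_\tau\in\mathcal{L}$ for small $\tau\geq0$. Put
$\bar v_i=\sum_jq_{ij}v_{ij}/\nu_i$, which is $O(\delta)$. At $\tau=0$, the first
two derivatives of $\log(q_\tau)_{ij}$ are $v_{ij}-\bar v_i$ and
$-\sum_lq_{il}(v_{il}-\bar v_i)^2/\nu_i$. Using (\ref{kkt}), the first derivative
of $d_\phi(p,q_\tau)$ at $\tau=0$ is $\delta\sum\gamma\,Dv=0$. The second
derivative is
\[
\sum_{i,j}q_{ij}\left\{h\left(\frac{p_{ij}}{q_{ij}}\right)
-A\left(\frac{p_{ij}}{q_{ij}}\right)+a_i\right\}(v_{ij}-\bar v_i)^2
=\delta\sum_i\sum_{j<J}w_{ij}\left(h(u_{ij})-A(u_{ij})\right)v_{ij}^2+o(\delta).
\]
This is negative for small $\delta$, which contradicts the minimality of $q$.

Finally, let $I=2$, so that $r=2$. If $x_2/x_1>\nu_2/\nu_1$, reverse the rows and
the columns, both in the estimation problem and in $w$, $u$, $v$. This preserves
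the order, the existence of a continuous version and (\ref{block}), and it leads to
the case already treated. If $x_2/x_1=\nu_2/\nu_1$, perturb $x_2$, solve the first
equation of (\ref{block}) for $u$, and pass to the limit.

\end{document}
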